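# An exact threshold for linear-size relaxations of generalized set covering with bounded cost sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized set covering problem of Chen and Ding, each of $n$ sets carries a cost set, and a cover pays for the union of its cost sets. Their greedy algorithm has ratio $k$ on a ground set of $k$ unit-weight elements. We improve this to $\rho_k=\lfloor (k+1)^2/4\rfloor/k$. For fixed $k$ and cost sets of bounded size, this ratio is attained in linear time, by a linear programming relaxation of linear size, and, for unit costs, by a monotone circuit of linear size. We prove unconditionally that, for every $k\ge3$, no linear relaxation or monotone circuit of almost linear size does better, provided the bound on the cost sets may depend on $k$. For unrestricted algorithms, a better ratio in almost linear time would allow $k$-cliques to be detected from the list of $(k-1)$-cliques in almost linear time. Finally, for bounded cost sets, the best gap of linear or semidefinite relaxations of size $O(n^t)$ is $\Theta(1+k/t)$.

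**Keywords:** Set cover, Greedy algorithm, Extended formulation, Monotone circuit.

## 1 Introduction

This paper asks how far the greedy bound of Chen and Ding [6] for the generalized set covering problem (GSCP) can be improved. In Theorem 1, we improve it by a factor of about four. In Theorem 2, we prove that the new ratio is exactly the best possible for linear relaxations and monotone circuits of linear size. Theorems 3 and 4 deal with larger sizes.

We begin with the definitions. Write $[n]=\{1,\dots,n\}$ and $f(X)=\sum_{x\in X}f(x)$. An instance $I$ of GSCP has sets $S_1,\dots,S_n$ with union $S$, *cost sets* $W_1,\dots,W_n$ with union $W$, functions $d:S\to\mathbb R_+$ and $c:W\to\mathbb R_+$, and a number $\lambda\in[0,1]$. A *cover* is a set $\mathcal A\subseteq[n]$ with $d(\bigcup_{i\in\mathcal A}S_i)\ge\lambda d(S)$. Its *cost* is $c(\mathcal W(\mathcal A))$, where $\mathcal W(\mathcal A)=\bigcup_{i\in\mathcal A}W_i$. The least cost of a cover is $Opt(I)$.

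Different indices may carry equal sets $S_i$. This is only a convenience, since elements of weight zero can be added to make them distinct. From now on we discard such elements and assume $\lambda d(S)>0$. Let $d_{min}$ be the least weight, and put
$$k=\min\{|S|,\ \lceil\lambda d(S)/d_{min}\rceil\},\qquad \rho_k=\frac1k\left\lfloor\frac{(k+1)^2}{4}\right\rfloor .$$
Thus $\rho_3,\rho_4,\rho_5,\rho_6$ are $4/3,\ 3/2,\ 9/5,\ 2$. An instance is *plain* if $\lambda=1$ and $d\equiv1$, in which case $k=|S|$. A *system* is a plain instance with $c$ left unspecified.

The greedy algorithm **GSCA** of [6] has ratio at most $1+\lambda d(S)/d_{min}$, and ratio $k$ on plain instances. The examples in [6], whose cost sets have at most two elements, show that this analysis is tight. They say nothing about other methods.

For $\lambda=1$, GSCP is the weighted *red-blue set cover problem* of Carr, Doddi, Konjevod, and Marathe [4], which has mostly been studied in terms of $n$. By a result of Dinur and Safra [9], it is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$. Chlamtáč, Makarychev, and Vakilian [7] obtained ratio $\tilde O(n^{1/3})$, and hardness $\tilde\Omega(n^{1/4-\varepsilon})$ under the Dense-versus-Random conjecture. Iyer and Bilmes [17] proved lower bounds for general submodular costs given by an oracle. For explicit cost sets, we know of no earlier exact threshold, and of no earlier bound linear in $k$ for all relaxations of a given size.

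We use two models in which lower bounds need no hypothesis.

A *linear relaxation of size $R$* for a system is a polyhedron, in variables $y_w$ ($w\in W$) and any auxiliary variables, given by linear equations and $R$ linear inequalities. For each cover $\mathcal A$, it must contain a point whose $y$-part is the incidence vector of $\mathcal W(\mathcal A)$. It may depend on the system in any way, but not on $c$. It has *gap at most $\gamma$* if $\sum_w c(w)y_w\ge Opt/\gamma$ at all its points, for every $c$. In a *semidefinite relaxation of size $R$*, the inequalities are replaced by the condition that a symmetric $R\times R$ matrix, affine in the variables, is positive semidefinite. These are the usual approximate extended formulations [2, 3].

For the second model, fix a system, $c\equiv1$, and a budget $b$. A *monotone circuit* has binary AND and OR gates, and $n$ inputs that tell which indices are available. It has *ratio $\gamma$* if it outputs 1 whenever some available cover costs at most $b$, and outputs 0 whenever none costs at most $\gamma b$.

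In the next section we give an algorithm $\mathbf{SCA}_t$ for each integer $t\ge1$. Let $\rho_{k,1}=\rho_k$, and let $\rho_{k,t}=1+k/(et)$ for $t\ge2$.

**Theorem 1.** *For every instance $I$, the cover found by $\mathbf{SCA}_t$ costs at most $\rho_{k,t}\,Opt(I)$. Moreover, for fixed $k$, $r$, and $t$, every system with $|S|=k$ and all $|W_i|\le r$ has a linear relaxation of size $O(n^t)$ and gap at most $\rho_{k,t}$. For every budget, it also has a monotone circuit of size $O(n^t)$ and ratio $\rho_{k,t}$.*

Our main result is that the case $t=1$ cannot be improved for any $k$.

**Theorem 2.** *Fix $k\ge3$ and $1\le\gamma<\rho_k$. Consider systems with $|S|=k$ and all $|W_i|\le1+\binom{k-1}{\lfloor(k-1)/2\rfloor}$.*

*(a) For infinitely many $n$, there is such a system for which every linear relaxation of gap at most $\gamma$ has size $\Omega(n^{1+1/(k-1)}/\log^k n)$.*

*(b) The same lower bound holds, for suitable systems and a suitable budget, for monotone circuits of ratio $\gamma$.*

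*(c) Suppose an algorithm has ratio $\gamma$ and running time $T(n)$ on such systems with $c\equiv1$. Then, given the list of the $\Delta$ cliques of size $k-1$ in a $q$-vertex graph, one can decide whether the graph has a $k$-clique in time $T(k!\Delta)+O(\Delta+q)$.*

**Remark 1.** Part (c) is a reduction, not an unconditional bound on running time. For $k=3$, the problem in (c) is triangle detection. The general problem is studied in [8], where the exponents obtained exceed 1 even if matrices can be multiplied in quadratic time. Several hypotheses of fine-grained complexity were recently refuted (see [10]), so we stress (a) and (b).

If the gap is lowered from $\rho_k$ to $k/4$, a change of less than 1, the lower bound becomes stronger and needs only small cost sets.

**Theorem 3.** *Fix $k\ge4$. For infinitely many $n$, there is a system with $|S|=k$ and all $|W_i|\le k$ for which every linear relaxation of gap at most $k/4$ has size at least $n^{1+1/\log_2k-o(1)}$.*

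The last theorem shows that the order $k/t$ in Theorem 1 is also correct.

**Theorem 4.** *Fix $k$ and $t$. There is an $r$ such that, for infinitely many $n$, some system with $|S|=k$ and all $|W_i|\le r$ requires size $\Omega(n^{1.2t})$ of every semidefinite relaxation of gap at most $k/(8000t)$.*

**Remark 2.** Consequently, no family of linear or semidefinite relaxations of size $f(k)(n+|W|)^{O(1)}$ has gap $o(k)$, whatever the function $f$. In this model, the linear growth of the bound in [6] is unavoidable.

The exact constant in Theorem 2 comes from extending a lemma of Hajnal [16] on maximum cliques. The passage from local distributions to the size of linear relaxations follows the plan of [5, 18], with a decomposition in the spirit of [12]. We prove this step directly, because the loss of one coordinate would make our bounds trivial. Theorem 4 combines the parity argument of Grigoriev [14] and Schoenebeck [20] with a theorem of Lee, Raghavendra, and Steurer [18]. Parity systems are used in a similar way for Steiner problems in [22].

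Section 2 describes the algorithm, and Section 3 proves the four theorems. Section 4 determines the exact effect of the improvements to **GSCA** suggested in [6].

## 2 Algorithm SCA

**GSCA** fails when a cost element is expensive for one set but is shared by many. We therefore pay in advance for a *seed* of $t$ cost sets, and then price each ground element separately. For $t=1$, this resembles Gusfield's center-star method for sequence alignment [15]. A table of subsets lets us try all seeds without rescanning the input.

**The Seeded Covering Algorithm ($\mathbf{SCA}_t$).**

**Step 0. Tabulate.** For $x\in S$ and $P\subseteq W$, let
$$\tau(x,P)=\min\{c(W_j-P):x\in S_j,\ P\subseteq W_j\},$$
where an empty minimum is $\infty$. Compute the finite values.

**Step 1. Evaluate the seeds.** For each $\sigma=(i_1,\dots,i_t)\in[n]^t$, set
$$B_\sigma=W_{i_1}\cup\dots\cup W_{i_t},\qquad \pi_\sigma(x)=\min_{P\subseteq B_\sigma}\tau(x,P).$$
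Find $X_\sigma\subseteq S$ that minimizes $\pi_\sigma(X_\sigma)$ subject to $d(X_\sigma)\ge\lambda d(S)$. Set $val(\sigma)=c(B_\sigma)+\pi_\sigma(X_\sigma)$.

**Step 2. Output.** Choose $\sigma$ with the least $val(\sigma)$. For each $x\in X_\sigma$, output an index $j$ that attains $\pi_\sigma(x)$.

Let $K$ be the time needed to find one $X_\sigma$. If $\lambda=1$ or $d\equiv1$, then $K=O(|S|)$. In general this is a knapsack problem, and $K=O(|S|2^{|S|})$. Arithmetic operations are counted as single steps.

**Proposition 1.** *The output of $\mathbf{SCA}_t$ is a cover of cost at most $\min_\sigma val(\sigma)$. For fixed $t$ and bounded cost sets, the running time is $O(n^t(|S|+K))$. For fixed $t$ and arbitrary cost sets, the algorithm can be run in time $O(n^t(\|I\|+K))$, where $\|I\|$ is the input size.*

*Proof.* For given $j$, the best choice of $P$ is $W_j\cap B_\sigma$. Hence
$$\pi_\sigma(x)=\min\{c(W_j-B_\sigma):x\in S_j\}.\tag{1}$$
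The output covers $X_\sigma$. It pays at most $c(B_\sigma)$ inside $B_\sigma$ and at most $\pi_\sigma(X_\sigma)$ outside.

If the cost sets are bounded, the sets $B_\sigma$, which include all $W_j$, have $O(n^t)$ subsets in total. Radix sorting numbers these subsets in time $O(n^t)$, after which each table access takes constant time. For arbitrary cost sets, omit Step 0 and compute (1) by one scan of the input per seed. ∎

## 3 Proofs of the theorems

We start with the upper bounds.

*Proof of Theorem 1.* Let $\mathcal A$ be any cover. Choose a minimal $X\subseteq\bigcup_{i\in\mathcal A}S_i$ with $d(X)\ge\lambda d(S)$. Then $1\le|X|\le k$. For each $x\in X$, fix $j(x)\in\mathcal A$ with $x\in S_{j(x)}$. Let $\sigma=(j(x_1),\dots,j(x_t))$, where $x_1,\dots,x_t$ are independent and uniform in $X$. By (1),
$$val(\sigma)\le c(B_\sigma)+\sum_{x\in X}c(W_{j(x)}-B_\sigma).\tag{2}$$

Suppose $w$ lies in $W_{j(x)}$ for exactly $h$ elements $x\in X$. If $h=0$, then $w$ is not counted on the right of (2). Otherwise it is counted once when $w\in B_\sigma$, and $h$ times when $w\notin B_\sigma$. The expected count is
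$$1+(h-1)(1-h/|X|)^t\le1+(h-1)(1-h/k)^t\le\rho_{k,t}.\tag{3}$$
For the last step, the middle expression equals $h(k+1-h)/k$ when $t=1$, and it is always at most $1+he^{-ht/k}\le1+k/(et)$. Thus some seed has value at most $\rho_{k,t}\,c(\mathcal W(\mathcal A))$. This proves the first assertion.

Now consider a system, so that $X=S$. The relaxation has nonnegative variables $z_\sigma$, $f_{\sigma,x,P}$ (for $P\subseteq B_\sigma$), and $g_{x,P,j}$ (for $x\in S_j$ and $P\subseteq W_j$). Its constraints are
$$\sum_\sigma z_\sigma=1,\qquad\sum_Pf_{\sigma,x,P}=z_\sigma,\qquad\sum_\sigma f_{\sigma,x,P}=\sum_jg_{x,P,j},$$
$$\rho_{k,t}\,y_w\ \ge\sum_{\sigma:\,w\in B_\sigma}z_\sigma+\sum_{(x,P,j):\,w\in W_j-P}g_{x,P,j}.$$
Its size is $O(n^t)$. Given a cover, draw $\sigma$ as above, and assign to each $x$ the pair $(P,j)=(W_{j(x)}\cap B_\sigma,\ j(x))$. Let $z,f,g$ be the probabilities of the corresponding events. By (3), the constraints hold with $y$ the incidence vector of $\mathcal W(\mathcal A)$.

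Conversely, at every feasible point $f_{\sigma,x,P}=0$ whenever $\tau(x,P)=\infty$. Omitting these terms, we have
$$\rho_{k,t}\sum_wc(w)y_w\ge\sum_\sigma z_\sigma c(B_\sigma)+\sum_{\sigma,x,P}f_{\sigma,x,P}\,\tau(x,P)\ge\sum_\sigma z_\sigma\,val(\sigma)\ge Opt.$$

For the circuit, take the minimum in Step 0 over available indices only. For $a=0,\dots,r$, the condition $\tau(x,P)\le a$ is an OR of inputs, and all these ORs have total size $O(n)$. The condition $val(\sigma)\le\rho_{k,t}b$ is a monotone function of boundedly many of them. The OR of these conditions over all $\sigma$ is the required circuit. ∎

For the lower bounds we use four published results.

**Fact A** [21, 13, 3]. Let $\phi_i$ be affine functions that are nonnegative on a relaxation of size $R$, and let $p_j$ be points of it. In the linear case, the matrix $(\phi_i(p_j))$ is a sum of $R+1$ nonnegative matrices of rank at most one. In the semidefinite case, it has positive semidefinite rank at most $R+1$.

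**Fact B** [1]. For fixed $k\ge3$, a monotone circuit that detects $k$-cliques in $q$-vertex graphs has size $\Omega(q^k/\log^kq)$.

**Fact C** [19]. Suppose a function of independent random variables changes by at most $a_i$ when the $i$-th variable changes. Then it exceeds its mean by $\varepsilon$ or more with probability at most $\exp(-2\varepsilon^2/\sum a_i^2)$. The same bound holds below the mean.

**Fact D** [18, Theorem 1.8]. Fix $f:\{0,1\}^m\to\mathbb R_+$, and suppose it is not a sum of squares of polynomials of degree at most $\Delta/2$. Consider the matrix $(f(\xi\circ A))$, indexed by $\xi\in\{0,1\}^q$ and increasing maps $A:[m]\to[q]$. Its positive semidefinite rank is $\Omega((q/\log q)^{(\Delta-2)/4})$.

Theorem 2 rests on three claims. The first is Hajnal's lemma [16], and we include its short proof.

**Claim 1.** *If a nonempty family of maximum cliques, each of size $\omega$, has union $U$ and intersection $J$, then $|U|+|J|\ge2\omega$.*

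Equality holds for one clique. Suppose a maximum clique $Q$ is added to the family. Since $(Q\cap U)\cup J$ is a clique, we have $|Q\cap U|+|J-Q|\le|Q|$. Hence $|J-Q|\le|Q-U|$, so the union gains at least as many vertices as the intersection loses. This proves Claim 1.

The case $u=1$ of the next claim appears in [11].

**Claim 2.** *Let $H$ be a $k$-partite graph with parts $V_1,\dots,V_k$ and with no $k$-clique. For each $i$, let $Q_i$ be a $(k-1)$-clique disjoint from $V_i$. Let $f_u$ be the number of $u$-sets contained in at least one $Q_i$. Then*
$$f_u\ge(u+1)\binom{k-1}{u}\qquad(0\le u\le k-1).$$

We use induction on $u$, starting from $f_0=1$. Let $u\le k-2$, let $F$ be a set counted by $f_u$, and put $C(F)=\{i:F\subseteq Q_i\}$. The cliques $Q_i$ with $i\in C(F)$ are maximum. Their intersection misses $V_i$ for each $i\in C(F)$, so it has at most $k-|C(F)|$ vertices. By Claim 1, their union has at least $k-2+|C(F)|$ vertices. Therefore $F$ lies in at least $k-2-u+|C(F)|$ of the sets counted by $f_{u+1}$.

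Sum over $F$, and note that $\sum_F|C(F)|=k\binom{k-1}{u}$. We obtain
$$\begin{aligned}(u+1)f_{u+1}&\ge(k-2-u)f_u+k\binom{k-1}{u}\\&\ge\big((k-2-u)(u+1)+k\big)\binom{k-1}{u}\\&=(u+2)(k-1-u)\binom{k-1}{u}=(u+1)(u+2)\binom{k-1}{u+1}.\end{aligned}$$
This proves Claim 2.

The third claim needs some notation. Fix $T_1,\dots,T_k\subseteq[N]$, a finite set $\Sigma$ of colors, and sets $\Pi_i\subseteq\Sigma^{T_i}$ of allowed patterns. For $z\in\Sigma^N$, let $\nu(z)$ be the number of $i$ with $z|_{T_i}\notin\Pi_i$. Means over $z$ refer to the uniform distribution.

A *pseudo-density* is a function $D:\Sigma^N\to\mathbb R$ of mean 1 such that, for each $i$, the conditional mean of $D$ given $z|_{T_i}$ is nonnegative and vanishes outside $\Pi_i$.

A set $\Gamma\subseteq[q]^N$ is *admissible* if it has two properties. First, each coordinate of a uniformly random point of $\Gamma$ is uniform on $[q]$. Second, for any two distinct points of $\Gamma$, some $T_i$ contains all the coordinates on which they agree.

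A *coloring* $\chi$ consists of maps $\chi_1,\dots,\chi_N:[q]\to\Sigma$. We write $\chi(x)=(\chi_j(x_j))_{j\in[N]}$.

**Claim 3.** *Suppose a pseudo-density exists, and fix $L,\eta>0$. Let $\Gamma$ be admissible, and let $A_l$ and $B_l$ be nonnegative functions such that*
$$L\nu(\chi(x))-\eta=\sum_{l=0}^RA_l(\chi)B_l(x)\tag{4}$$
*for all colorings $\chi$ and all $x\in\Gamma$. Then $R+1=\Omega(|\Gamma|/\log^Nq)$ as $q\to\infty$.*

We may assume $R<|\Gamma|$. Let $F=L\nu-\eta$, and let $D$ be a pseudo-density. Then $DF$ has mean $-\eta$. Choose a constant $M\ge\max\{1,\eta\}$ that bounds $|D|$ and $|F|$, and put
$$\varepsilon=\frac{\eta}{6M^2},\qquad\delta=\frac{\varepsilon^2}{6N^2M^2\ln q}.$$

Fix $l$ for the moment. Call $Y\subseteq\Gamma$ *spread* if $B_l(Y)>0$ and there is a proper subset $X$ of $[N]$ such that all points of $Y$ agree on $X$ and
$$B_l(\{x\in Y:x_j=v\})\le\delta B_l(Y)\qquad(j\notin X,\ v\in[q]).\tag{5}$$
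Since $\delta<1$, such a set has at least two points. Hence $X$ lies in some $T_i$.

We partition $\Gamma$ into spread sets, an exceptional set $E_l$, and a remainder $Z_l$. Start with $Z_l=\Gamma$, and repeat the following while $B_l(Z_l)>\varepsilon B_l(\Gamma)$. Put $Y=Z_l$ and $X=\varnothing$. As long as some pair $(j,v)$ violates (5), restrict $Y$ to $x_j=v$ and add $j$ to $X$. If this ends with $X\ne[N]$, then $Y$ is spread. Otherwise $Y$ is a single point with $B_l(Y)\ge\delta^NB_l(Z_l)$, and we put it in $E_l$. In both cases, remove $Y$ from $Z_l$.

Each exceptional point multiplies $B_l(Z_l)$ by at most $1-\delta^N$. So, at the end,
$$B_l(Z_l)\le\varepsilon B_l(\Gamma),\qquad|E_l|\le1+\delta^{-N}\ln(1/\varepsilon)=O(\log^Nq).\tag{6}$$

Now choose $\chi$ uniformly at random. For a spread set $Y$ in the partition for $l$, let
$$g(\chi)=\sum_{x\in Y}\frac{B_l(x)}{B_l(Y)}\,D(\chi(x)).$$
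Condition on the maps $\chi_j$ with $j\in X$. The mean of $g$ is then a conditional mean of $D$ given $z|_X$. It is nonnegative, because $X$ lies in some $T_i$.

For $j\notin X$, changing $\chi_j(v)$ changes $g$ by at most $2MB_l(\{x\in Y:x_j=v\})/B_l(Y)$. By (5), the squares of these bounds sum to at most $4M^2N\delta$. Fact C gives $\Pr[g<-\varepsilon]\le q^{-3N}$. There are at most $(R+1)|\Gamma|\le q^{2N}$ spread sets in all the partitions.

Similarly, the average of $D(\chi(x))F(\chi(x))$ over $x\in\Gamma$ has mean $-\eta$, and each of the $Nq$ colors affects it by at most $2M^2/q$. Hence, for large $q$, we can fix a coloring for which this average is at most $-\eta+\varepsilon$ and every $g$ is at least $-\varepsilon$.

Let $E=\bigcup_lE_l$. For each $l$, summing over the three kinds of parts gives
$$\sum_{x\in\Gamma}B_l(x)D(\chi(x))\ge-\varepsilon B_l(\Gamma)-M\varepsilon B_l(\Gamma)-MB_l(E).$$
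Multiply by $A_l(\chi)$ and sum over $l$. By (4) and $F\le M$,
$$(-\eta+\varepsilon)|\Gamma|\ge-2M^2\varepsilon|\Gamma|-M^2|E|.$$
Thus $|E|\ge\eta|\Gamma|/(2M^2)$. Together with (6), this proves Claim 3.

*Proof of Theorem 2.* Put
$$u=\lfloor(k-1)/2\rfloor,\qquad b=\binom ku,\qquad L=(u+1)\binom{k-1}{u}.$$
Then $L/b=(u+1)(k-u)/k=\rho_k$, and so $\gamma b<L$.

Let $S=[k]$ and $V_j=\{j\}\times[q]$. Our system has one index for each set $Q$ that misses one part $V_i$ and has exactly one vertex in every other part. Let $S_Q=\{i\}$, and let $W_Q$ be the set of all $u$-subsets of $Q$. Thus $n=kq^{k-1}$. A point $x\in[q]^k$ selects one vertex in each part. The $k$ ways of omitting one of these vertices form a cover $\mathcal A_x$ with $|\mathcal W(\mathcal A_x)|=b$.

We first prove (b) and (c). Given a graph $G$ on $[q]$, form $H$ by joining $(j,v)$ and $(j',v')$ whenever $j\ne j'$ and $vv'$ is an edge of $G$. Make $Q$ available if it is a clique of $H$. If $G$ has a $k$-clique, then some $\mathcal A_x$ is available, at cost $b$. Otherwise $H$ has no $k$-clique, and by Claim 2 every available cover costs at least $L$.

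The availability of $Q$ is either constantly false or an AND of boundedly many edges of $G$. So a monotone circuit of ratio $\gamma$ for the budget $b$ detects $k$-cliques after $O(q^{k-1})$ gates are added. Fact B gives (b).

For (c), we may assume $\Delta>0$. Exactly $k!\Delta$ indices are available, and the instance that they form can be built from the given list in time $O(\Delta+q)$ by radix sorting. The algorithm returns a cover of cost less than $L$ if and only if $G$ has a $k$-clique.

We turn to (a). Add a new element $w_Q$ to each $W_Q$. Let $N=k$, $T_i=[k]-\{i\}$, and $\Sigma=[k-1]$, and let $\Pi_i$ consist of the bijections from $T_i$ to $\Sigma$. A coloring $\chi$ gives the vertex $(j,v)$ the color $\chi_j(v)$. Let $c_\chi$ be 1 on all $u$-sets. Let $c_\chi(w_Q)$ be 0 if the vertices of $Q$ have distinct colors, and $L$ otherwise.

The graph joining vertices of different parts and different colors has no $k$-clique. By Claim 2, a cover that pays for no $w_Q$ costs at least $L$. Hence $Opt\ge L$ for every $c_\chi$. On the other hand, $\mathcal A_x$ costs $b+L\nu(\chi(x))$.

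Suppose a linear relaxation has size $R$ and gap at most $\gamma$. The functions $\sum_wc_\chi(w)y_w-L/\gamma$ are nonnegative on it. Applying Fact A to these functions and to the points representing the covers $\mathcal A_x$, we obtain (4) with $\eta=L/\gamma-b>0$ and the admissible set $\Gamma=[q]^k$.

It remains to find a pseudo-density. For $X\subsetneq[k]$, let $D_X$ be the indicator that $z|_X$ is injective, scaled to have mean 1. Averaging $D_X$ over a coordinate $i\in X$ gives $D_{X-\{i\}}$. Define
$$D=\sum_{X\subsetneq[k]}(-1)^{k-1-|X|}D_X.$$
When $D$ is averaged over coordinate $i$, the terms for $X$ and $X\cup\{i\}$ cancel for every $X\subsetneq T_i$. Only $D_{T_i}$ remains, so $D$ is a pseudo-density. Claim 3 now gives $R=\Omega(q^k/\log^kq)$, which proves (a). ∎

For the other two theorems, a counting argument takes the place of Claim 2.

**Claim 4.** *Let $T_1,\dots,T_k$ have $p$ elements each, and let $\Sigma$ be a finite abelian group with $|\Sigma|>k^{kp}$. Let $a$ be a positive integer, and let each $C_i$ be a subgroup of $\Sigma^{T_i}$ of index $|\Sigma|^a$. Then there are cosets $\Pi_i$ of $C_i$ such that, for every choice of $z^i\in\Pi_i$, there are at least $ka$ distinct pairs $(v,z^i(v))$ with $i\in[k]$ and $v\in T_i$.*

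Consider a tuple $(z^1,\dots,z^k)$, with $z^i\in\Sigma^{T_i}$, that has fewer than $ka$ distinct pairs. We can describe it in two steps. For each of the $kp$ incidences $(i,v)$, name the least $i'$ that gives the same pair. Then list the values of the distinct pairs. So the number of such tuples is at most $k^{kp}|\Sigma|^{ka-1}<|\Sigma|^{ka}$. Each belongs to just one of the $|\Sigma|^{ka}$ products of cosets, and hence some product contains none. This proves Claim 4.

*Proof of Theorem 3.* Let $m=\lfloor\log_2k\rfloor+1$. The coordinates are the $N=2^m-1\ge k$ nonzero vectors of $\mathbb F_2^m$. Let $T_1,\dots,T_k$ be distinct linear hyperplanes with the origin removed. Each has $p=2^{m-1}-1$ elements, and any two share $\mu=2^{m-2}-1$ elements.

Let $\Sigma$ be a field with more than $k^{kp}$ elements, and let $C_i\subseteq\Sigma^{T_i}$ be a Reed–Solomon code of dimension $\mu$. Choose cosets $\Pi_i$ by Claim 4, with $a=p-\mu=2^{m-2}$, and put $L=ka$.

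Let $D_i$ be the indicator of $z|_{T_i}\in\Pi_i$, scaled to have mean 1. Any $\mu$ coordinates of a random member of $\Pi_j$ are jointly uniform. So for $j\ne i$, the conditional mean of $D_j$ given $z|_{T_i}$ is 1. It follows that $D=1+\sum_i(D_i-1)$ is a pseudo-density.

Let $q=2^h$, and identify $[q]$ with $\mathbb F_2^h$. Let $\Gamma$ be the set of linear maps $\mathbb F_2^m\to\mathbb F_2^h$, each listed by its values at the nonzero vectors. Two distinct maps agree only within a hyperplane, but this hyperplane may not be among our $k$.

To deal with this, let $T_{k+1},\dots,T_N$ be the other hyperplanes, and allow every pattern on them. This does not change $\nu$. Each of them meets each of $T_1,\dots,T_k$ in $\mu$ coordinates, so the conditional mean of $D$ on it is 1. Thus, for the enlarged family, $D$ is a pseudo-density and $\Gamma$ is admissible.

The system has $S=[k]$ and one index $(i,\varphi)$ for each $i\in[k]$ and each restriction $\varphi$ of a member of $\Gamma$ to $T_i$. Put
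$$S_{i,\varphi}=\{i\},\qquad W_{i,\varphi}=\{(v,\varphi(v)):v\in T_i\}\cup\{w_{i,\varphi}\}.$$
Then $n=kq^{m-1}$ and $|W_{i,\varphi}|=2^{m-1}\le k$. Given a coloring $\chi$, let every pair $(v,\varphi(v))$ cost 1. Let $w_{i,\varphi}$ cost 0 if $(\chi_v(\varphi(v)))_{v\in T_i}\in\Pi_i$, and $L$ otherwise.

Distinct pairs $(v,\chi_v(\varphi(v)))$ come from distinct pairs $(v,\varphi(v))$. So Claim 4 gives $Opt\ge L$. For $x\in\Gamma$, the cover $\{(i,x|_{T_i}):i\in[k]\}$ costs $b+L\nu(\chi(x))$, where $b=|T_1\cup\dots\cup T_k|<2^m=4L/k$.

A relaxation of size $R$ and gap at most $k/4$ therefore yields (4) with $\eta=2^m-b>0$. By Claim 3, applied to the enlarged family, $R=\Omega(q^m/\log^Nq)$. Since $m-1\le\log_2k$, the theorem follows. ∎

*Proof of Theorem 4.* We may assume $k\ge8000t$, since no gap is less than 1. Let $s=4000t$. The coordinates are the tuples $v\in[s]^k$, and $T_i=\{v:v_i=1\}$. Thus $p=|T_i|=s^{k-1}$, and $b=|\bigcup_iT_i|<s^k$.

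Let $\Sigma=\mathbb F_2^h$, where $2^h>k^{kp}$. Each coordinate is then a block of $h$ bits, and we number all the bits by $[m]$, with $m=hs^k$. Let $U_i$ be the set of bits in the blocks of $T_i$. Put $\ell=|U_i|$, so that $|U_i\cap U_j|=\ell/s$ for $i\ne j$.

By the Gilbert–Varshamov bound, there is a subspace $\Lambda_i\subseteq\mathbb F_2^m$ of dimension $\ell/2$, supported on $U_i$, whose nonzero vectors have weight at least $\ell/10$. Let $C_i$ be its orthogonal complement in $\mathbb F_2^{U_i}$. Claim 4, with $a=p/2$, gives cosets
$$\Pi_i=\{z:\langle\alpha,z\rangle=\beta_i(\alpha)\text{ for all }\alpha\in\Lambda_i\},$$
where each $\beta_i$ is linear. Put $L=kp/2\ge s^k$, $\eta=s^k-b$, and $f=L\nu-\eta$. Since $b<L$, Claim 4 shows that $\nu\ge1$ everywhere. Hence $f\ge0$.

We show that $f$ is not a sum of squares of polynomials of degree at most $\Delta/2$, where $\Delta=5t\ell$. A *combination* is a tuple $(\alpha_1,\dots,\alpha_k)$ with $\alpha_i\in\Lambda_i$. Its *length* is the number of nonzero entries, and its *sign* is $(-1)^{\sum_i\beta_i(\alpha_i)}$. Call it *short* if its length is at most $100t$.

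In a combination of length $j\le200t=s/20$, each nonzero entry has at least $\ell/10-\ell/20$ ones that no other entry has. So its sum has weight at least $j\ell/20$. This has two consequences. Distinct short combinations have distinct sums. Also, a combination of length at most $200t$ whose sum has weight at most $\Delta$ is short.

Define a linear functional $\tilde E$ on real functions of $z\in\mathbb F_2^m$ as follows. If $\alpha$ is the sum of a short combination, let $\tilde E(-1)^{\langle\alpha,z\rangle}$ be the sign of that combination. Otherwise let it be 0. Then $\tilde E1=1$. The indicator of $z|_{U_i}\in\Pi_i$ is the average of $(-1)^{\beta_i(\alpha)+\langle\alpha,z\rangle}$ over $\alpha\in\Lambda_i$, so $\tilde E$ maps it to 1. Hence $\tilde Ef=-\eta<0$.

For vectors of weight at most $\Delta/2$, write $\alpha\sim\alpha'$ if $\alpha+\alpha'$ is the sum of a short combination. By the two consequences above, this is an equivalence relation, and signs multiply along it. Let $g$ have degree at most $\Delta/2$ and Fourier coefficients $\hat g(\alpha)$. Taking signs relative to one representative of each class, we get
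$$\tilde Eg^2=\sum_{\text{classes }\mathcal C}\Big(\sum_{\alpha\in\mathcal C}\pm\hat g(\alpha)\Big)^2\ge0.$$
So $f$ is not a sum of such squares.

The system has $S=[k]$ and one index $(i,A)$ for each $i\in[k]$ and each increasing map $A:U_i\to[q]$. Writing $A|_v$ for the restriction of $A$ to block $v$, put
$$S_{i,A}=\{i\},\qquad W_{i,A}=\{(v,A|_v):v\in T_i\}\cup\{w_{i,A}\}.$$
Then $n\le kq^\ell$ and $|W_{i,A}|=p+1$. Given $\xi\in\{0,1\}^q$, let every pair $(v,A|_v)$ cost 1. Let $w_{i,A}$ cost 0 if $\xi\circ A\in\Pi_i$, and $L$ otherwise.

As before, Claim 4 gives $Opt\ge L$. For an increasing map $A:[m]\to[q]$, the cover $\{(i,A|_{U_i}):i\in[k]\}$ costs $b+L\nu(\xi\circ A)=s^k+f(\xi\circ A)$.

On a relaxation of gap at most $k/(8000t)$, each of these objectives is at least $8000tL/k=s^k$. By Facts A and D, its size is $\Omega((q/\log q)^{(5t\ell-2)/4})$. Since $t\ell>10$, this is $\Omega(n^{1.2t})$. ∎

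## 4 Concluding Remarks

### 4.1 Possible Improvements

Chen and Ding [6] suggest three modifications of **GSCA**: deleting redundant sets from the output, merging sets with equal cost sets, and running the algorithm on all unions of at most $t$ sets. They state that none of these improves their bound. For $t\ge2$ the last one does, and its effect can be found exactly. Let $H_t=1+\frac12+\dots+\frac1t$.

**Proposition 2.** *On plain instances with $k\ge t$, the worst-case ratio of* **GSCA** *on the unions of at most $t$ sets is $k/t+H_t-1$. The other two modifications do not lower it.*

*Proof.* At each iteration, **GSCA** minimizes the extra cost per newly covered element. Suppose $m$ elements are uncovered. Some union of at most $t$ sets of an optimal cover contains $\min\{t,m\}$ of them, so the algorithm pays at most $Opt/\min\{t,m\}$ per new element. Its total cost is therefore at most
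$$Opt\cdot\sum_{j=1}^k\frac1{\min\{t,j\}}=(k/t+H_t-1)\,Opt.$$

For the lower bound, take two copies of $\{j\}$ for each $j\in[k]$, with cost sets $\{u_j\}$ and $\{w_0,w_j\}$. Let $c(u_j)=1/\min\{t,j\}$, $c(w_j)=0$, and $c(w_0)=1+\varepsilon$. Then $Opt\le1+\varepsilon$.

Suppose $m$ elements are uncovered and $w_0$ has not been paid for. Every union using $w_0$ costs at least $(1+\varepsilon)/\min\{t,m\}$ per new element. Some uncovered $j$ is at least $m$, and its first copy is cheaper than this. So $w_0$ is never used, and every $u_j$ is paid for. No two cost sets are equal, and no $u_j$ can be saved by deleting redundant sets. Now let $\varepsilon\to0$. ∎

Thus, for large $k$, this modification gives ratio about $k/t$ from $O(n^t)$ unions, while $\mathbf{SCA}_t$ gives at most about $k/(et)$ from $n^t$ seeds.

Three questions remain open. We do not know whether ratio $\rho_k$ is attainable in almost linear time when the cost sets are unbounded; Proposition 1 then gives quadratic time on plain instances. We do not know the exact threshold at size $O(n^t)$ for $t\ge2$. Nor do we know whether, for $k\ge4$, Theorem 2(c) can be based on triangle detection alone.

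### 4.2 Conclusion

For fixed $k$ and bounded cost sets, the greedy ratio $k$ for GSCP can be lowered to $\lfloor(k+1)^2/4\rfloor/k$ in linear time. Once the bound on the cost sets is large enough in terms of $k$, this is the exact limit of linear relaxations and monotone circuits of almost linear size. At size $O(n^t)$, the best gap of linear and semidefinite relaxations is $\Theta(1+k/t)$.
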